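# Faster Frank-Wolfe with Insufficient Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the solution lies inside a face of the domain, Frank-Wolfe (FW) with exact or backtracking line-search zig-zags and converges no faster than $1/t$, even on strongly convex objectives. We show that the cause is the sufficient decrease condition. On a general domain, the coefficient of $1/t$ is proportional to the constant in that condition. If the line-search instead aims for a decrease of order $\gamma^b g$, where $\gamma$ is the step-size, $g$ the FW gap and $b\in[1,2]$, then the rate on polytopes is $t^{-b}$. This gives a parameter-free descent method that uses only FW directions and converges as $\mathcal O(1/t^2)$ on every polytope, without strict complementarity. On the trace-norm ball and the spectrahedron, for solutions of any rank, it converges as $\mathcal O(t^{-4/3})$, and as $\mathcal O(1/t^2)$ under strict complementarity. In the zig-zag regime, no step-size rule improves on the exponent $2$.

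## 1 Introduction

The Frank-Wolfe algorithm uses one linear minimization per iteration to solve

$$\min_{x\in\mathcal C} f(x),\qquad \mathcal C=\operatorname{conv}(\mathcal A)\subset\mathbb R^p. \tag{OPT}$$

Its best-known weakness is slow convergence to a solution that lies on the boundary without being an extreme point (Canon and Cullum, 1968; Wolfe, 1970).

Pedregosa et al. (2020) equipped FW and its variants with a backtracking line-search based on a sufficient decrease condition. Their Away-steps and Pairwise methods converge linearly on polytopes. Their guarantee for classical FW stays at $\mathcal O(1/t)$, and classical FW is the only one of their methods that they run on the trace-norm ball.

Their condition forces each step to lower the objective by at least $\gamma g/2$. We ask what this requirement costs: *how does the rate of FW depend on the decrease that the line-search asks for?*

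Our **main contribution** is a sharp answer for strongly convex objectives. Asking for less decrease per step gives faster convergence, and the exponent of $\gamma$ in the test becomes the exponent of the rate. The line-search is described in §2. Upper and lower bounds are stated in §3 and proved in the appendices.

| Step-size | Descent | Polytopes | Trace-norm ball |
|---|---|---|---|
| *This work* | ✓ | $t^{-2}$ | $t^{-4/3}$; $t^{-2}$ under SC |
| Backtracking or exact line-search | ✓ | $t^{-1}$ | $t^{-1}$ |
| Open-loop | ✗ | $t^{-1}$; $t^{-2}$ under SC | $t^{-1}$ |

**Table 1.** Best guarantees known to us for classical FW on strongly convex objectives, when the solution lies inside a proper face of positive dimension. SC stands for strict complementarity.

### 1.1 Related work

The closest results concern open-loop step-sizes such as $4/(t+4)$. Bach (2021) and Wirth et al. (2023, 2025) proved $\mathcal O(1/t^2)$ rates for such step-sizes on polytopes under strict complementarity. These are not descent methods. The monotone version of Carderera et al. (2021) has an $\mathcal O(1/t)$ guarantee.

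Fast rates for classical FW with line-search are known for interior solutions (Guélat and Marcotte, 1986), strongly convex sets (Garber and Hazan, 2015) and rank-one solutions (Garber, 2023). None of these covers the setting of Table 1. Pokutta (2026) tabulates the known rates. Linear rates are possible if one changes the update direction, both on polytopes (Lacoste-Julien and Jaggi, 2015) and on the spectrahedron (Ding et al., 2020; Garber, 2026).

Our line-search combines older ingredients. Two-sided tests are due to Goldstein (1965). Decrease terms quadratic in the step-size appear in De Leone et al. (1984). Weintraub et al. (1985) lengthened FW steps as a heuristic in traffic assignment. Our lower bounds refine the argument of Canon and Cullum and of Wolfe.

**Notation.** The atom set $\mathcal A$ is the set of extreme points of $\mathcal C$ and is assumed compact, with diameter $D$. The norm is Euclidean. Unless stated otherwise, $f$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^p$. We write $x^\star$ for the solution, $h(x)=f(x)-f(x^\star)$ and $h_t=h(x_t)$.

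## 2 Methods

### 2.1 Update direction

We use the classical direction with an exact oracle. From any $x_0\in\mathcal C$,

$$s_t\in\arg\min_{s\in\mathcal A}\langle\nabla f(x_t),s\rangle,\quad d_t=s_t-x_t,\quad g_t=\langle-\nabla f(x_t),d_t\rangle,\quad x_{t+1}=x_t+\gamma_td_t,$$

with $\gamma_t\in[0,1]$. If $g_t=0$, the iterates stay constant from then on.

### 2.2 Two-sided line-search

Fix an exponent $b\in[1,2]$ and a constant $c\in(0,\frac12]$, and define

$$r_t(\gamma)=\frac{f(x_t)-f(x_t+\gamma d_t)}{\gamma^b g_t}.$$

> **Algorithm 1: `step_size`$(b,c)$**
>
> 1. If $r_t(1)\ge c$, return $1$. Otherwise set $[\gamma_-,\gamma_+]=[0,1]$.
> 2. Let $\gamma=(\gamma_-+\gamma_+)/2$. If $c\le r_t(\gamma)\le\frac32c$, return $\gamma$.
> 3. Set $\gamma_+=\gamma$ if $r_t(\gamma)<c$, and $\gamma_-=\gamma$ otherwise. Go to step 2.

When the unit step is rejected, our rates hold for any $\gamma\in(0,1)$ that passes the test in step 2. For quadratic $f$ and $(b,c)=(2,\frac12)$, one can therefore take

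$$\gamma_t=\min\Big\{1,\ \frac{2g_t}{g_t+d_t^\top\nabla^2f\,d_t}\Big\}.$$

When this step is small, it is almost twice the exact line-search step.

To see why this helps, split the error into an oscillation parallel to the optimal face and a remainder. A step shrinks the remainder by roughly $1-\gamma_t$, so long steps are needed. In a descent method, it is the oscillation that makes long steps possible. Sufficient decrease damps the oscillation, whereas the upper test in step 2 lets it build up.

**Default parameters.** The *cyclic rule* takes $c=\frac12$. For $2^j\le t<2^{j+1}$, it uses $b=1,\frac43,2$ according as $j\equiv0,1,2\pmod 3$. At $t=0$ it uses $b=1$. It is affine invariant and needs no problem constants.

## 3 Analysis

**Notation.** We use the following geometric quantities.

- $\mathcal F$ is the smallest face of $\mathcal C$ containing $x^\star$, and $V=\operatorname{span}(\mathcal F-x^\star)$. *Strict complementarity* means that $\mathcal F$ is the whole set of minimizers of $\langle\nabla f(x^\star),\cdot\rangle$ over $\mathcal C$.
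- If $x^\star\notin\mathcal A$, fix $\rho\in(0,\operatorname{dist}(x^\star,\mathcal A)]$ such that $x^\star+v\in\mathcal F$ for all $v\in V$ with $\|v\|\le\rho$. Set $\chi=LD^2/(\mu\rho^2)\ge1$.
- $\omega(\varepsilon)$ is the supremum of $\sum_i\alpha_i\operatorname{dist}(y_i,\mathcal F)$ over finite convex combinations $x=\sum_i\alpha_iy_i$ of points of $\mathcal C$ with $h(x)\le\varepsilon$.

### 3.1 Overhead of the line-search

**Theorem 1.** For any $L$-smooth $f$, Algorithm 1 evaluates $f$ at no more than $4+\log_2(1/c)+2\max\{0,\log_2(LD^2/g_t)\}$ trial points.

### 3.2 General domains

**Theorem 2.** If $x^\star\notin\mathcal A$, then FW with `step_size`$(1,c)$ satisfies

$$\limsup_{t\to\infty}\,t\,h_t\le 6\cdot10^4\,c\,\chi^3LD^2.$$

### 3.3 Polytopes and matrix domains

Call $b\in[1,2]$ *admissible* if there is $K\ge1$ such that

$$\omega(\varepsilon)\le KD\Big(\frac{\varepsilon}{LD^2}\Big)^{1-1/b}\qquad\text{for }0<\varepsilon\le LD^2.$$

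If $b$ is admissible, so is every smaller exponent in $[1,2]$.

**Proposition 1.**

1. On every domain, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.
2. On a polytope, $b=2$ is admissible.
3. On the trace-norm ball and the spectrahedron $\{X\succeq0:\operatorname{tr}X=1\}$, $b=\frac43$ is admissible. Under strict complementarity, so is $b=2$.

**Theorem 3.** Let $b$ be admissible and $t\ge1$. If $x^\star\notin\mathcal A$, then FW with `step_size`$(b,\frac12)$ satisfies

$$h_t\le LD^2\Big(\frac{64\chi\,(210K\chi)^{b+1}}{t}\Big)^{b}.$$

If $x^\star\in\mathcal A$, then `step_size`$(1,\frac12)$ already gives $h_t\le LD^2(160K/t)^b$.

Since no step increases $f$, different exponents can be interleaved without losing their rates.

**Corollary 1.** FW with the cyclic rule is a descent method with the following rates:

- $h_t=\mathcal O(t^{-2})$ on every polytope.
- $h_t=\mathcal O(t^{-4/3})$ on the trace-norm ball and the spectrahedron.
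- $h_t=\mathcal O(t^{-2})$ on these two domains under strict complementarity.

It also keeps the usual guarantees: linear convergence if $x^\star$ is in the relative interior of $\mathcal C$, $h_t=\mathcal O(1/t)$ for smooth convex $f$, and $\min_{k\le t}g_k=\mathcal O(1/\sqrt t)$ for smooth non-convex $f$.

### 3.4 Lower bounds

A run is in the *zig-zag regime* if $x^\star\notin\mathcal A$ lies on the relative boundary of $\mathcal C$ and infinitely many iterates lie in the relative interior. For such an $x^\star$, this includes every descent run started in the relative interior with $f(x_0)<\min_{\mathcal A}f$, because that run never takes a unit step.

**Theorem 4.** Consider any FW run in the zig-zag regime.

1. If $f(x_t)-f(x_{t+1})\ge c\gamma_t^bg_t$ for all $t$, with $c>0$ and $b\in[1,2]$, then $\limsup t^bh_t\ge c\mu\rho^2/8000$.
2. For arbitrary step-sizes, $\limsup t^2h_t>0$.
3. There is a quadratic problem in $\mathbb R^3$, with $b=\frac43$ admissible, on which $\limsup t^{4/3}h_t>0$ for arbitrary step-sizes.

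### 3.5 Discussion

*Sharpness.* Part 1 of Theorem 4 matches the dependence on $c$ in Theorem 2 and the exponent in the first bound of Theorem 3. With $(b,c)=(1,\frac12)$ it applies to the line-search of Pedregosa et al., however its Lipschitz estimates are chosen. Parts 2 and 3 show that the exponents $2$ and $\frac43$ are optimal for the last iterate under the corresponding admissibility assumptions.

*Polytopes.* Compared with the open-loop results, Corollary 1 removes strict complementarity and adds monotonicity. It also keeps linear convergence to interior solutions.

*Matrix domains.* To our knowledge, these are the first rates better than $1/t$ for classical FW with boundary solutions of arbitrary rank. An iteration needs one extreme singular pair or eigenvector, and no active set.

*Limitations.* The constants are not optimized and depend on the position of $x^\star$. The oracle must be exact. For non-quadratic objectives, the overhead per iteration is logarithmic, whereas that of Pedregosa et al. is constant on average.

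## 4 Conclusion and Future Work

For strongly convex objectives, the $1/t$ barrier of zig-zagging can be removed while keeping both the FW direction and monotone descent. It is enough to ask the line-search for less decrease.

We do not know whether $\frac43$ is optimal on the trace-norm ball itself, since the example in Theorem 4 is a cylinder. It would also be useful to obtain the same rates with constant average overhead, or with constants independent of the position of $x^\star$.

## Appendix A: Basic properties of the domain

**Proof of Proposition 1.**

*General domains.* Suppose $\omega(\varepsilon)\not\to0$. By weak compactness there is a probability measure $m$ on $\mathcal C$ with barycenter $x^\star$ and $\int\operatorname{dist}(y,\mathcal F)\,dm>0$. Some closed ball $B$ disjoint from $\mathcal F$ then has $m(B)>0$. The barycenter of $m$ conditioned on $B$ lies in $B\cap\mathcal C$ and has positive weight in a convex decomposition of $x^\star$. This is impossible because $\mathcal F$ is a face.

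If $\mathcal F=\mathcal C$, then $\omega=0$. We assume $\mathcal F\ne\mathcal C$ below.

*Polytopes.* Choose an affine $\ell$ that vanishes on $\mathcal F$ and is at least $D$ on all other vertices. Then $\operatorname{dist}(\cdot,\mathcal F)\le\ell$ on the vertices, and hence on $\mathcal C$ by convexity. Therefore

$$\sum_i\alpha_i\operatorname{dist}(y_i,\mathcal F)\le\ell(x)\le\|\nabla\ell\|\,\|x-x^\star\|\le\|\nabla\ell\|\sqrt{2h(x)/\mu}.$$

*Matrix domains.* We will find an affine $\ell$ vanishing on $\mathcal F$ with $\operatorname{dist}(\cdot,\mathcal F)^2\le2\ell$ on $\mathcal A$, and hence on $\mathcal C$. Jensen's inequality then gives $\sum_i\alpha_i\operatorname{dist}(y_i,\mathcal F)\le\sqrt{2\ell(x)}$. Since $\ell(x)=\mathcal O(\sqrt{h(x)})$, the exponent $\frac43$ is admissible. Under strict complementarity we will also show that, for some $\sigma>0$,

$$\langle\nabla f(x^\star),x-x^\star\rangle\ge\sigma\ell(x)\quad\text{on }\mathcal C.\tag{1}$$

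This gives $\ell\le h/\sigma$, so the exponent $2$ is admissible.

For the spectrahedron, let $Q$ be the projector onto $\ker X^\star$ and set $\ell(X)=\langle Q,X\rangle$. Given a unit vector $v$, let $u$ be a nearest unit vector in the range of $X^\star$. Then $uu^\top\in\mathcal F$ and $\|vv^\top-uu^\top\|^2=2\ell(vv^\top)$. Under strict complementarity, $\nabla f(X^\star)\succeq\lambda I+\sigma Q$ with $\lambda=\langle\nabla f(X^\star),X^\star\rangle$, which gives (1).

For the trace-norm ball, scale the radius to one and take a compact SVD $X^\star=U\Sigma W^\top$. Then $\mathcal F=\{USW^\top:S\succeq0,\ \operatorname{tr}S=1\}$. Set $\ell(X)=1-\langle UW^\top,X\rangle$. Given an atom $uv^\top$, let $p=U^\top u$ and $q=W^\top v$, and write $q=\|q\|e$ with $e$ a unit vector. Then

$$\|uv^\top-Uee^\top W^\top\|^2=2-2\langle p,q\rangle=2\ell(uv^\top).$$

Under strict complementarity, $-\nabla f(X^\star)=\sigma_1UW^\top+G$, where $U^\top G=0$, $GW=0$ and $\sigma_2=\|G\|_{\rm op}<\sigma_1$. Moreover,

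$$u^\top Gv\le\sigma_2\sqrt{(1-\|p\|^2)(1-\|q\|^2)}\le\sigma_2(1-\langle p,q\rangle).$$

So (1) holds on atoms with $\sigma=\sigma_1-\sigma_2$, and on $\mathcal C$ by linearity. ∎

## Appendix B: Key inequalities

In Appendices B and C we rescale so that $L=D=1$. This leaves the step-sizes unchanged and gives $\mu,\rho\le1$. Write $\Delta_t=f(x_t)-f(x_{t+1})$.

**Lemma 1.** Every step of Algorithm 1 has $\Delta_t\ge c\gamma_t^bg_t$. If $\gamma_t<1$, then also

$$\Delta_t\le\tfrac32c\,\gamma_t^bg_t,\qquad \gamma_t\ge\frac{g_t}{2\|d_t\|^2}\ge\frac{g_t}2.\tag{2}$$

If $f$ is convex, then $h_1\le1$.

*Proof.* The bounds on $\Delta_t$ are the acceptance test. For $\gamma_t<1$, smoothness gives $\gamma_tg_t-\frac12\gamma_t^2\|d_t\|^2\le\Delta_t\le\frac34\gamma_tg_t$, which bounds $\gamma_t$. If $h_0>1$, then $g_0>1$, the unit step is accepted, and $h_1\le h_0-g_0+\frac12\le\frac12$. ∎

**Proof of Theorem 1.** Drop the index $t$ and suppose the unit step is rejected. The function $\varphi(\gamma)=(f(x)-f(x+\gamma d))/\gamma$, with $\varphi(0)=g$, is $\frac12$-Lipschitz. Every bracket has $\varphi(\gamma_+)<c\gamma_+^{b-1}g\le g/2$, so $g<\gamma_+\le1$.

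If $\gamma_-<\frac56\gamma_+$, the bracket is longer than $g/6$. Otherwise

$$\varphi(\gamma_-)-\varphi(\gamma_+)>\tfrac32c\gamma_-^{b-1}g-c\gamma_+^{b-1}g\ge\tfrac c4\gamma_+^{b-1}g\ge\tfrac c4g^2.$$

In both cases its length exceeds $cg^2/3$. Each rejected midpoint halves the bracket, so there are at most $2+\log_2(3/(cg^2))$ evaluations. ∎

### B.1 The amplitude of the oscillation

Assume $x^\star\notin\mathcal A$ and put $\nu=\rho\sqrt\mu=\chi^{-1/2}\le1$. Let $\bar x$ be the minimizer of $f$ on $x+V$, and define

$$\bar f(x)=f(\bar x),\qquad a(x)=\sqrt{2\big(f(x)-\bar f(x)\big)}.$$

**Lemma 2.** The function $\bar f$ is convex, $1$-smooth and invariant under translations in $V$, and $\bar f(x^\star)=f(x^\star)$. Furthermore:

1. $\|\nabla f(x)-\nabla\bar f(x)\|\le a(x)$, and $a$ is $1$-Lipschitz.
2. $a(x)+a(x+v)\ge\sqrt\mu\,\|v\|$ for $v\in V$.
3. $a(x_t)\le\sqrt{2h_t}$ and $g_t\ge h_t+\nu a(x_t)$.

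*Proof.* We have $\nabla f(\bar x)\perp V$. Convexity of $f$, together with smoothness applied to $\bar f(y)\le f(\bar x+y-x)$, gives

$$0\le\bar f(y)-\bar f(x)-\langle\nabla f(\bar x),y-x\rangle\le\tfrac12\|y-x\|^2.$$

So $\bar f$ is convex and $1$-smooth, with $\nabla\bar f(x)=\nabla f(\bar x)$. Since $x^\star$ is in the relative interior of $\mathcal F$, we have $\nabla f(x^\star)\perp V$. Thus $f$ and $\bar f$ have the same value and gradient at $x^\star$.

For part 1, the standard inequality for smooth convex functions gives

$$\tfrac12\|\nabla f(x)-\nabla f(\bar x)\|^2\le f(x)-f(\bar x)-\langle\nabla f(\bar x),x-\bar x\rangle=\tfrac12a(x)^2.$$

Hence $\sqrt{a^2+\eta}$ has gradient norm at most one for every $\eta>0$. Let $\eta\to0$.

For part 2, strong convexity gives $a(y)\ge\sqrt\mu\|y-\bar x\|$ for all $y\in x+V$. Apply the triangle inequality.

For part 3, convexity of $\bar f$ and optimality of $x^\star$ give $\bar f\ge f(x^\star)$ on $\mathcal C$, which is the first claim. Let $P$ be the projector onto $V$. Strong convexity on $x_t+V$ gives $\|P\nabla f(x_t)\|\ge\sqrt\mu\,a(x_t)$. Comparing $s_t$ with the points $x^\star+v$, for $v\in V$ and $\|v\|\le\rho$, yields

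$$g_t\ge\langle\nabla f(x_t),x_t-x^\star\rangle+\rho\|P\nabla f(x_t)\|\ge h_t+\nu a(x_t).\qquad∎$$

Write $a_t=a(x_t)$ and $e_t=\operatorname{dist}(s_t,\mathcal F)$. The next lemma is the core of the analysis. Up to three error terms, each step raises the amplitude by a multiple of $h_t$, however short the step is.

**Lemma 3.** If $0<h_t\le\nu^4/32$, then

$$\tfrac25\nu^2h_t\le\nu(a_{t+1}-a_t)+2\gamma_t^2+12c\gamma_t^b+16\gamma_te_t,\tag{3}$$

$$\Delta_t\ge c\,\nu^2\gamma_t^{b+1}/8.\tag{4}$$

*Proof.* Drop the index $t$ and mark the next iterate with $+$. Since $\mu\ge\nu^2$, both $x$ and $x_+$ are within $\nu/4\le\rho/4$ of $x^\star$. Hence $\gamma<1$ and $\|d\|\ge\rho/2$.

Strong convexity gives $0\le\Delta\le\gamma g-\frac\mu2\gamma^2\|d\|^2$. Thus $g\ge\nu^2\gamma/8$, which proves (4).

For (3), suppose first that $e>\nu/8$. By (2), $\gamma\ge h/2\ge\frac25\nu h$. Since $a_+-a\ge-\gamma$ and $16\gamma e\ge2\nu\gamma$, the right side of (3) is at least $\nu\gamma\ge\frac25\nu^2h$.

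Now suppose $e\le\nu/8$. Let $s'$ be the point of $\mathcal F$ nearest to $s$, and put $y=(1-\gamma)x+\gamma s'$. Since $s'-x^\star\in V$,

$$\bar f(y)=\bar f\big((1-\gamma)x+\gamma x^\star\big)\le\bar f(x)-\gamma\big(h-\tfrac12a^2\big).$$

Lemma 2 gives $\|\nabla\bar f(x_+)-\nabla f(x)\|\le\gamma+a$, and the choice of $s$ gives $\langle\nabla f(x),s-s'\rangle\le0$. Therefore

$$\bar f(x_+)\le\bar f(y)+\gamma\langle\nabla\bar f(x_+),s-s'\rangle\le\bar f(y)+\gamma e(\gamma+a).$$

Combining these two bounds with $f(x_+)=f(x)-\Delta$, we obtain

$$a_+^2-a^2\ge2\gamma h-\gamma a^2-2\Delta-2\gamma e(\gamma+a).\tag{5}$$

We next show that

$$\nu\gamma/2\le a+a_+\le5\gamma/\nu.\tag{6}$$

The upper bound follows from $a\le g/\nu\le2\gamma/\nu$ and $a_+\le a+\gamma$. For the lower bound, let $v=s'-x^\star\in V$. Then $\|v\|\ge\rho-e$ and $\|x_+-(x+\gamma v)\|\le\gamma(e+\nu/4)$. Parts 1 and 2 of Lemma 2 give

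$$a+a_+\ge\gamma(\nu-2e-\nu/4)\ge\nu\gamma/2.$$

Divide (5) by $a+a_+$. By (6), the positive term is at least $\frac25\nu h$. Using also $\Delta\le3c\gamma^{b+1}$ from (2), the three negative terms have sizes at most

$$\gamma a\le\frac{2\gamma^2}\nu,\qquad\frac{12c\gamma^b}\nu,\qquad2\gamma e\Big(\frac2\nu+1\Big)\le\frac{6\gamma e}\nu.$$

Multiplying by $\nu$ gives (3). ∎

### B.2 Summing over a phase

For $0<\varepsilon\le1$, an *$\varepsilon$-phase* is a finite set of consecutive iterations with $\varepsilon/2<h_t\le\varepsilon$. Let $N$ be its length and $\Gamma=\sum\gamma_t$, where sums run over the phase. Note that $\sum\Delta_t\le\varepsilon$.

**Lemma 4.** Every $\varepsilon$-phase satisfies $\sum\gamma_te_t\le\omega(\varepsilon)(1+\Gamma)$. If $x^\star\notin\mathcal A$ and $\varepsilon\le\nu^4/32$, it also satisfies

$$\sum\gamma_t^{b+1}\le\frac{8\chi\varepsilon}c,\tag{7}$$

$$\frac{\varepsilon N}{5\chi}\le\sqrt{2\varepsilon}+2\sum\gamma_t^2+12c\sum\gamma_t^b+16\,\omega(\varepsilon)(1+\Gamma).\tag{8}$$

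*Proof.* Set $w_0=\operatorname{dist}(x_0,\mathcal F)$ and $w_{t+1}=(1-\gamma_t)w_t+\gamma_te_t$. The iterate $x_t$ is a convex combination of $x_0,s_0,\dots,s_{t-1}$, and $w_t$ is the same combination of their distances to $\mathcal F$. Hence $w_t\le\omega(\varepsilon)$ whenever $h_t\le\varepsilon$. Summing $\gamma_te_t=w_{t+1}-w_t+\gamma_tw_t$ gives the first claim.

Summing (4) gives (7). Summing (3), with $0\le a_t\le\sqrt{2\varepsilon}$, gives (8). ∎

## Appendix C: Proofs of the convergence rates

Let $N_j$ be an upper bound on the length of a $2^{-j}$-phase. Since $h_1\le1$ and $h_t$ is non-increasing, for $t\ge1$ we have

$$2^{-J-1}<h_t\le2^{-J}\quad\Longrightarrow\quad t\le N_0+\dots+N_J.\tag{9}$$

**Proof of Theorem 2.** Lemma 1 bounds the decrease in a phase away from zero, so every $N_j$ can be taken finite. For small $\varepsilon$, put $n=\varepsilon N$. By (7) and Cauchy–Schwarz, $\Gamma\le\sqrt{8\chi n/c}$. Since $\omega(\varepsilon)\to0$, inequality (8) becomes

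$$\frac n{5\chi}\le o(1)+\big(12c+o(1)\big)\sqrt{8\chi n/c}\qquad(\varepsilon\to0).$$

Thus $n\le28800\,c\chi^3+o(1)$. By (9), $\limsup t\,h_t\le57600\,c\chi^3$. ∎

**Proof of Theorem 3.** Suppose that $n:=N\varepsilon^{1/b}\le n_\star$ for every phase. Then (9) gives

$$t\le\frac{n_\star2^{J/b}}{1-2^{-1/2}}\le4n_\star h_t^{-1/b},$$

that is, $h_t\le(4n_\star/t)^b$. We prove the phase bound with $n_\star=16\chi(210K\chi)^{b+1}$ if $x^\star\notin\mathcal A$, and with $n_\star=40K$ otherwise.

*Case 1: $x^\star\notin\mathcal A$ and $\varepsilon\le\nu^4/32$.* We may assume $n\ge16\chi$. Put $\theta=(16\chi/n)^{1/(b+1)}$, so that $\theta\le1\le n\theta$. Hölder's inequality and (7) give

$$\Gamma\le n\theta,\qquad\sum\gamma_t^2\le\sum\gamma_t^b\le\varepsilon^{1-1/b}n\theta^b.$$

Insert these in (8), use admissibility, and divide by $\varepsilon^{1-1/b}\ge\sqrt\varepsilon$:

$$\frac n{5\chi}\le2+8n\theta^b+16K(1+n\theta)\le42Kn\theta.$$

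Hence $\theta\ge1/(210K\chi)$, which is $n\le n_\star$.

*Case 2: $x^\star\notin\mathcal A$ and $\varepsilon>\nu^4/32$.* By Lemma 1, $\gamma_t\ge\varepsilon/4$ and $\Delta_t\ge\varepsilon^{b+1}/64$. Therefore

$$n\le64\,\varepsilon^{1/b-b}\le64\,(32\chi^2)^{3/2}\le n_\star.$$

*Case 3: $x^\star\in\mathcal A$, with `step_size`$(1,\frac12)$.* Here $\Delta_t\ge\gamma_t\varepsilon/4$, so $\Gamma\le4$ and there are at most four unit steps. Every other step has $\gamma_t\|d_t\|\ge\varepsilon/4$ by (2). Since $\mathcal F=\{x^\star\}$, we have $\|d_t\|\le e_t+\omega(\varepsilon)$. Lemma 4 then gives $\sum\gamma_t\|d_t\|\le9\omega(\varepsilon)$. Hence

$$N\le4+36K\varepsilon^{-1/b}\le40K\varepsilon^{-1/b}.\qquad∎$$

**Proof of Corollary 1.** Before any time $t\ge8$, each of the three exponents has been used on a block of more than $t/16$ consecutive iterations. Theorem 3 holds for any starting point, so it applies to the appropriate block. Later steps do not increase $f$. Together with Proposition 1, this gives the three listed rates.

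On the block with $b=1$, Lemma 1 gives $\Delta_k\ge\min\{g_k/2,\,g_k^2/4\}$ using only smoothness. Summing this inequality gives the non-convex rate. Combining it with $g_k\ge h_k$ gives the convex rate. For a relative interior solution, $a_k=\sqrt{2h_k}$, so Lemma 2 gives $g_k^2\ge2\nu^2h_k$ and the rate is linear. ∎

## Appendix D: Proofs of the lower bounds

Write $\Gamma_t=\sum_{k=t}^{2t-1}\gamma_k$.

**Lemma 5.** In the zig-zag regime, it is impossible to have both $h_t=\mathcal O(1/t)$ and $\Gamma_t\le0.1$ for all large $t$.

*Proof.* Take an affine $\ell\ge0$ on $\mathcal C$ that vanishes at $x^\star$ and is positive on the relative interior. Then $\ell(x_{k+1})\ge(1-\gamma_k)\ell(x_k)$. For a large $t$ with $\ell(x_t)>0$, it follows that $\ell(x_{2^jt})\ge0.9^j\ell(x_t)$ for all $j$. But strong convexity gives $\ell(x_{2^jt})=\mathcal O(\sqrt{h_{2^jt}})=\mathcal O(2^{-j/2})$, a contradiction. ∎

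**Proof of Theorem 4.** In each part we assume that the conclusion fails and contradict Lemma 5. Under that assumption, $h_t=\mathcal O(1/t)$ and eventually $\|d_t\|\ge\rho/2$. Since $\gamma_t\|d_t\|=\|x_{t+1}-x_t\|$, strong convexity gives

$$\gamma_t=\mathcal O\big(\sqrt{h_t}+\sqrt{h_{t+1}}\big).\tag{10}$$

*Part 1.* As in the proof of (4), $\Delta_k\ge c\mu\rho^2\gamma_k^{b+1}/8$ for large $k$. By Hölder's inequality,

$$\Gamma_t^{b+1}\le t^b\sum_{k=t}^{2t-1}\gamma_k^{b+1}\le\frac{8\,t^bh_t}{c\mu\rho^2}<10^{-3}$$

for large $t$. Since $b+1\le3$, this gives $\Gamma_t<0.1$.

*Part 2.* If $h_t=o(t^{-2})$, then (10) gives $\gamma_t=o(1/t)$, so $\Gamma_t\to0$.

*Part 3.* Take

$$\mathcal C=\{(u,z,y):|u|\le1,\ z^2+(y-1)^2\le1\},\qquad f=\tfrac12\big(u^2+(u+z)^2+y^2\big).$$

Here $x^\star=0$ and $\mathcal F=[-1,1]\times\{(0,0)\}$. Since $\operatorname{dist}(\cdot,\mathcal F)^2\le2y$ on $\mathcal C$, the argument of Appendix A shows that $\frac43$ is admissible.

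Suppose $h_t=o(t^{-4/3})$. By (10), eventually $\gamma_k<1$, and so $y_k>0$ for all large $k$. Put $q_k=u_k+z_k$ and $R_k=\sqrt{q_k^2+y_k^2}\le\sqrt{2h_k}$. The oracle returns

$$s_k=(\pm1,\,-q_k/R_k,\,m_k),\qquad m_k=1-\frac{y_k}{R_k}\ge\frac{q_k^2}{2R_k^2}.$$

Fix a large $t$, let $\varepsilon=\sup_{k\ge t}h_k$, and let sums run over $t\le k<2t$. Summing $y_{k+1}-y_k=\gamma_k(m_k-y_k)$ gives

$$\sum\gamma_km_k\le\sqrt{2\varepsilon}\,(1+\Gamma_t).\tag{11}$$

Let $\xi_k=q_{k+1}-q_k=\gamma_k(\pm1-q_k/R_k-q_k)$. For all real $q$ and $\xi$,

$$|\xi|^3\le3\big(|q+\xi|^3-|q|^3\big)+25|\xi|q^2.$$

Indeed, if $|\xi|\ge4|q|$, the bracket is at least $\frac{26}{64}|\xi|^3$. Otherwise $|\xi|^3\le16|\xi|q^2$, and the bracket is at least $-3|\xi|q^2$ by convexity.

Sum this inequality over $k$. The bracket telescopes, while $|\xi_k|\le3\gamma_k$ and $q_k^2\le4\varepsilon m_k$. With (11) we obtain

$$\sum|\xi_k|^3=\mathcal O(\varepsilon^{3/2})(1+\Gamma_t).$$

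If $m_k\le\frac18$, then $|q_k|/R_k\le\frac12$, so $\gamma_k\le4|\xi_k|$ for large $t$. If $m_k>\frac18$, then $\gamma_k^3=\mathcal O(\varepsilon)\gamma_km_k$ by (10). Combining the two cases,

$$\Gamma_t^3\le t^2\sum\gamma_k^3=\mathcal O(t^2\varepsilon^{3/2})(1+\Gamma_t)=o(1)(1+\Gamma_t).$$

Hence $\Gamma_t\to0$, which contradicts Lemma 5. ∎
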